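# When Is the Task-Noise Oracle Attainable? Minimax Risk and Infinite Divisibility in Overparameterized In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context linear regression with task-varying noise, a one-layer linear transformer applies the same shrinkage to every task, and an oracle that knows each task's noise level does better. We determine how much of the oracle's gain any predictor can guarantee when the dimension $d$ far exceeds the number $n$ of demonstrations. The features have i.i.d. coordinates with finite fourth moment, the law of the noise variance is known, and the task prior is known only through its isotropic second moment. As $n\to\infty$ and $d/n\to\infty$, we compute the minimax risk to order $n/d$, the order of the oracle's gain. If $d\ll n^2$, the whole gain is attainable. If $d\gg n^2$, the guaranteed share is zero if and only if the noise-variance law has a $\nu$-th convolution power, where $\nu$ is the signal-to-noise ratio. In that regime, the one-layer rule is therefore asymptotically minimax among all predictors at every $\nu$ for gamma and log-normal noise variances. For uniform and two-point laws, it is asymptotically minimax exactly when $\nu$ is an integer. For finitely supported laws and sufficiently weak signal, the whole gain is attainable however large $d$ is.

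## 1 Introduction

Anonymous (2027), henceforth the source paper, studies in-context regression in which each task has its own noise variance $\xi$. Its one-layer linear transformer multiplies the empirical cross-moment by a coefficient shared across tasks. Tuning that coefficient to $\xi$ would lower the risk by an amount $\Delta L$. The source paper recovers this gain from regression residuals when $d/n\to\gamma<1$, and leaves its attainability open for $n\le d$.

The question matters most when $d\gg n$. There $\Delta L$ has order $n/d$, while the source paper's gap between scalar shrinkage and ridge has order $(n/d)^2$. For a Gaussian task prior the question is easy, since the signal energy concentrates and the label energy reveals $\xi$. The source paper's assumptions, however, fix only the second moment of the prior. We ask how far its one-layer rule can be improved under those assumptions, by any predictor.

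Table 1 gives the answer for the noise laws used in the source paper.

**Table 1:** The limiting share of $\Delta L$ that the best predictor can guarantee.

| law of $\xi$ | $d\gg n^2$ | $d\asymp n^2$ | $n\ll d\ll n^2$ |
|---|---|---|---|
| exponential, gamma, $\chi^2$, log-normal | $0$ for every $\nu$ | in $(0,1)$ | $1$ |
| uniform | $0$ at integer $\nu$; otherwise in $(0,1)$ | in $(0,1)$ | $1$ |
| two-point | $0$ at integer $\nu$; otherwise positive; $1$ for small $\nu$ | positive | $1$ |

The analysis separates two kinds of information in the demonstrations. The labels reveal the **total energy** of signal and noise. The realized Gram matrix reveals the **signal's share** of that energy, with variance about $2d/n^2$. Section 4 shows that these two numbers determine the minimax risk. Section 5 describes the transition at $d\asymp n^2$. Section 6 treats $d\gg n^2$, where only the total is visible and a prior may be able to make it uninformative about the share.

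## 2 Related Work

Ahn et al. (2023) and Mahankali et al. (2024) identify the optimal one-layer linear transformer with one gradient step. Bai et al. (2023) construct transformers that select a regularization level in context, and Vladymyrov et al. (2024) study noise adaptation in deeper linear models. These works concern particular architectures. Our lower bound covers every predictor.

The scale $n^2$ is known from variance estimation. Dicker (2014) estimates signal and noise energies consistently when $d=o(n^2)$. Verzelen & Gassiat (2018) and Kong & Valiant (2018) give matching lower bounds for estimating explained variance. Our statistic is a clipped version of the quadratic statistic in this literature. Those lower bounds exchange signal for noise at a fixed total energy. Here signal and noise must be independent and the noise law is prescribed, so the bounds do not settle our question. Indeed, Proposition 6.3 shows that the barrier can disappear. Dicker (2016) proves that ridge is asymptotically minimax over spheres, mainly for proportional $d$ and $n$. We compute the order-$n/d$ term beyond that regime, including its constant in the critical window.

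Convolution powers appear in the matching condition for linearity of conditional expectations (Akyol et al., 2012) and in the related jamming game (Akyol et al., 2015). We use that condition for the signal and noise *energies*. The new results are the reduction of minimax prediction to a game between these energies, and the resulting classification of when noise adaptation is possible.

## 3 Model and Background

We observe $y_i=w^\top x_i+\sqrt{\xi}\,\epsilon_i$ for $i\le n$ and predict $y_{n+1}$ from $x_{n+1}$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and put $G_{xy}=X^\top y/n$ and $G_y=\|y\|^2/n$.

**Assumption 3.1 (Data-generating process).** The variables $w$, $\xi$, $x_i$, $\epsilon_i$ are mutually independent, and:

1. $x_i=z_i/\sqrt d$, where the coordinates of the $z_i$ are i.i.d. from a fixed law with mean zero, variance one and fourth moment $\kappa<\infty$.
2. $\xi$ has a fixed nondegenerate law $\pi$ on $(0,\infty)$ with mean $\bar\xi<\infty$.
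3. $\mathbb E[ww^\top]=\tau^2I_d$ for a fixed $\tau^2>0$.
4. The $\epsilon_i$ are i.i.d. with mean zero, variance one and fourth moment at most a fixed $\kappa'\ge3$.

Write $\nu=\tau^2/\bar\xi$ and $\bar v=\tau^2+\bar\xi$. Let $\mathcal P$ be the class of all laws of $w$ and $\epsilon$ satisfying items 3 and 4. Our results are unchanged if $\epsilon$ is required to be Gaussian.

**Minimax risk.** A predictor $f$ is any measurable function of the demonstrations and the query. With $L(f,P)=\mathbb E_P(y_{n+1}-f)^2$, define
$$L^*=\inf_f\sup_{P\in\mathcal P}L(f,P).$$
The zero predictor has risk $\bar v$. All limits are taken along sequences with
$$n\to\infty,\qquad d/n\to\infty,\qquad n^2/(2d)\to J\in[0,\infty].\tag{1}$$

**Benchmarks.** Let $L_{\rm pop}$ be the risk of the best rule $\hat w=\theta G_{xy}$ with fixed $\theta$, and $L_{\rm or}$ the risk when $\theta$ may depend on $\xi$. By Proposition 4.1 and equation (7) of the source paper, for every $P\in\mathcal P$,
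$$L_{\rm pop}=\bar v-\frac nd\,\frac{\tau^4}{\tau^2\psi+\bar\xi},\qquad L_{\rm or}=\bar v-\frac nd\,\mathbb E\frac{\tau^4}{\tau^2\psi+\xi},\qquad \psi=1+\frac{n+\kappa-2}{d}.$$
Under (1), each has the form $\bar v-\frac nd(\tau^2-W+o(1))$, with
$$W_{\rm pop}=\frac{\tau^2\bar\xi}{\tau^2+\bar\xi}\;>\;W_{\rm or}=\mathbb E\frac{\tau^2\xi}{\tau^2+\xi}.$$
The oracle's gain $\Delta L=L_{\rm pop}-L_{\rm or}$ thus has exact order $n/d$.

## 4 Minimax Risk and a Scalar Game

Let $\mathcal M$ be the set of laws on $[0,\infty)$ with mean at most $\tau^2$. Nature chooses $\mu\in\mathcal M$ and draws a signal energy $\rho\sim\mu$, independently of $\xi\sim\pi$. Put
$$v=\rho+\xi,\qquad s=\rho/v,\qquad S=s+J^{-1/2}Z,$$
where $Z$ is an independent standard normal. Set $S=s$ if $J=\infty$ and $S=0$ if $J=0$. The learner sees $(v,S)$, chooses $h=h(v,S)\in[0,1]$, and pays
$$\rho(1-h)^2+\xi h^2=\frac{\rho\xi}{v}+v(h-s)^2.\tag{2}$$
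Denote the expected payment by $\ell(h,\mu)$. The best response is $\mathbb E[s\mid v,S]$, with value
$$W_J(\mu)=\mathbb E\frac{\rho\xi}{v}+\mathbb E\big[v\operatorname{Var}(s\mid v,S)\big].\tag{3}$$
Define $W_J=\sup_{\mu\in\mathcal M}W_J(\mu)$.

Each side's strategies have counterparts in regression. For $\mu$ with mean exactly $\tau^2$, let $P_\mu\in\mathcal P$ have Gaussian $\epsilon$ and $w\mid\rho\sim\mathcal N(0,\rho I_d)$, with $\rho\sim\mu$. For the learner, let $\bar y_i$ be $y_i$ clipped to $[-n^{1/9},n^{1/9}]$, and put
$$U=\frac1{n(n-1)}\sum_{i\ne j}\bar y_i\bar y_j\,z_i^\top z_j,\qquad \hat S=\frac{U}{G_y},\qquad \hat w_h=h(G_y,\hat S)\,X^\top y.\tag{4}$$
Set $\hat S=0$ if $G_y=0$ or $J=0$.

**Theorem 4.1 (Minimax risk).** *Under Assumption 3.1 and (1), the supremum defining $W_J$ is attained, and*
$$L^*=\bar v-\frac nd\big(\tau^2-W_J+o(1)\big).$$
*Rules of the form (4) come arbitrarily close to the constant $W_J$, uniformly over $\mathcal P$. Moreover, for every $\mu$ with mean $\tau^2$,*
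$$\inf_fL(f,P_\mu)\ge\bar v-\frac nd\big(\tau^2-W_J(\mu)+o(1)\big).\tag{5}$$

All proofs are in the Appendix. The limit does not depend on the feature law. The share of the oracle's gain that can be guaranteed is
$$F_J:=\lim\frac{L_{\rm pop}-L^*}{\Delta L}=\frac{W_{\rm pop}-W_J}{W_{\rm pop}-W_{\rm or}}.$$

## 5 Task-Noise Adaptation: The Transition at $d\asymp n^2$

**Theorem 5.1 (Attainability of the oracle).** *Under Assumption 3.1:*

1. *$F_J$ is nondecreasing in $J$, with $F_0\ge0$ and $F_\infty=1$. With $c=\bar v/(W_{\rm pop}-W_{\rm or})$ and $0<J<\infty$,*
$$1-\frac cJ\le F_J\le F_0+\frac{cJ}{16}.$$
2. *$F_J>0$ whenever $J>0$.*
3. *If $\pi$ has a density, then $F_J<1$ whenever $J<\infty$.*

For $n\ll d\ll n^2$, the source paper's oracle risk is thus the minimax risk up to $o(\Delta L)$, although there are no residuals from which to estimate the noise. When $\pi$ has a density, this holds only for $d=o(n^2)$.

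## 6 Beyond the Transition: Convolution Powers of the Noise Law

Let $\mathcal L_\pi(t)=\mathbb Ee^{-t\xi}$, and define
$$\Lambda(\pi)=\{r>0:\ \mathcal L_\pi^{\,r}\text{ is the Laplace transform of a law }\pi^{*r}\text{ on }[0,\infty)\}.$$
This is the index set of Jørgensen (1987). It contains the positive integers, and it equals $(0,\infty)$ exactly when $\pi$ is infinitely divisible.

**Theorem 6.1 (Minimaxity of the one-layer rule).** *Under Assumption 3.1, $F_0=0$ if and only if $\nu\in\Lambda(\pi)$. In that case, if (1) holds with $J=0$, then for the single prior given by $\mu=\pi^{*\nu}$,*
$$\inf_fL(f,P_\mu)\ge L_{\rm pop}-o(\Delta L).$$

Under this prior, knowing $\xi$ is still worth $\Delta L$ to the scalar rule, yet no predictor recovers a positive share of it from the demonstrations. To see why, suppose $\nu$ is an integer. The signal energy is then a sum of $\nu$ independent copies of $\xi$. By exchangeability, its expected share is $\nu/(1+\nu)$ whatever the total may be.

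**Corollary 6.2 (Classification of noise laws).** *Under Assumption 3.1:*

1. *$F_0=0$ for every $\nu$ if and only if $\pi$ is infinitely divisible. This includes the exponential, gamma, $\chi^2$ and log-normal laws.*
2. *If $\pi$ has bounded support, there is an integer $k\ge1$ such that $F_0>0$ unless $k\nu$ is an integer.*
3. *If $\pi$ is uniform on an interval or has two support points, then $F_0=0$ if and only if $\nu$ is an integer.*

The unattainable gain can be large. Take $\pi$ gamma with fixed mean and let its shape tend to zero. The oracle's improvement over the zero predictor, divided by the minimax improvement, is $(\tau^2-W_{\rm or})/(\tau^2-W_{\rm pop})$. This ratio tends to $1+1/\nu$.

The opposite extreme also occurs.

**Proposition 6.3 (Full adaptation in every dimension).** *Under Assumption 3.1, suppose $\pi$ has finite support. Let $a$ and $b$ be its smallest and largest points, $g$ the smallest gap between points, and $q=\pi(\{b\})$. If*
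$$\tau^2\le\frac{aqg}{8(b+g)},$$
*then $F_J=1$ for every $J\in[0,\infty]$.*

Consider the source paper's law with equal masses at $0.1$ and $1.9$. For $d\gg n^2$, the guaranteed share is one when $\nu\le0.003$, zero at $\nu=1,2,3,\dots$, and positive at every other $\nu$.

## 7 Limitations and Future Work

The results are asymptotic and concern the order-$n/d$ term of the risk. They assume isotropic features and a known $\pi$ and $\tau^2$. The lower bound is a worst case over priors, and a prior with concentrated norm permits full adaptation. When $0<F_J<1$, we characterize $F_J$ variationally but have no closed form. We do not study whether training finds the rules (4).

## A Proofs and Supplementary Results for Section 4

Throughout, $d\ge n\ge2$, $K=XX^\top$, and $\eta=n^{-1/2}+n/d$. Constants $C$ depend only on $\kappa$ and $\kappa'$. We repeatedly use $\mathbb E(a^\top z)^4\le\max(3,\kappa)\|a\|^4$ for fixed $a\in\mathbb R^d$.

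### A.1 Estimating the total energy and the signal's share

**Lemma A.1.** *Fix $w$, $\xi$ and the law of $\epsilon$, and put $\rho=\|w\|^2/d$ and $v=\rho+\xi$.*

1. *We have*
$$\mathbb E|G_y-v|+\mathbb E|y^\top Xw/n-\rho|+\mathbb E|y^\top Ky/n-v|\le Cv\eta.$$
2. *Along any sequence of such choices for which (1) holds and $(\rho,\xi)$ converges to a limit with $0<v<\infty$, the pair $(G_y,\hat S)$ converges in law to the pair $(v,S)$ of Section 4 at that limit.*

*Proof. Step 1: a covariance bound.* For one demonstration $(z,y)$,
$$\mathbb Ey^2=v,\qquad \mathbb Ey^4\le Cv^2,\qquad \mathbb E[yz]=w/\sqrt d.$$
The coordinates of $z$ are orthonormal in $L^2$. The products of two distinct coordinates, together with the centered squares, form an orthogonal family. Bessel's inequality therefore gives, for any square-integrable $u$,
$$\|\mathbb E[uz]\|^2\le\mathbb Eu^2,\qquad \|\mathbb E[u(zz^\top-I)]\|_F^2\le C\,\mathbb Eu^2.\tag{6}$$
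Take $u=y$ or $u=\bar y$, and put $a=\mathbb E[uz]$ and $\zeta=uz-a$. Applying (6) to $u$ and to $u^2$ gives $\|a\|^2\le v$ and
$$\Sigma:=\operatorname{Cov}(\zeta)=\mathbb E[u^2]\,I+R,\qquad\|R\|_F\le Cv.$$
Hence $\|\Sigma\|_{\rm op}\le Cv$ and $\operatorname{Tr}\Sigma^2=d(\mathbb Eu^2)^2+O(v^2\sqrt d)$.

Let $U_u$ be the statistic $U$ computed with $u$ in place of $\bar y$. Then
$$U_u=\|a\|^2+\frac2n\sum_ia^\top\zeta_i+\frac1{n(n-1)}\sum_{i\ne j}\zeta_i^\top\zeta_j.\tag{7}$$
The last two terms are centered. Their variances are $4a^\top\Sigma a/n\le Cv^2/n$ and $2\operatorname{Tr}\Sigma^2/(n(n-1))$, respectively.

*Step 2: item 1.* The first two statistics are averages of $n$ i.i.d. terms with the stated means and with variance at most $Cv^2$. For the third, write
$$\frac{y^\top Ky}{n}=G_y+\frac1n\sum_iy_i^2(\|x_i\|^2-1)+\frac{n-1}{d}\,U_y.$$
Since $\operatorname{Var}\|x_i\|^2=(\kappa-1)/d$, Cauchy–Schwarz bounds the middle term by $Cv/\sqrt d$ in $L^1$. By (7), the last term is at most $Cv(n/d+1/\sqrt d)$ in $L^1$.

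*Step 3: item 2.* Item 1 gives $G_y\to v$ in probability, which settles $J=0$. For $J>0$, take $u=\bar y$ and put $M=n^{1/9}$. Since $\mathbb E(y-\bar y)^2\le\mathbb Ey^4/M^2\to0$, (6) gives $\|a\|^2\to\rho$, and also $\mathbb E\bar y^2\to v$. The linear term of (7) vanishes in probability. The variance of the last term tends to $v^2/J$, which settles $J=\infty$.

For $0<J<\infty$, we use Theorem 1 of Hall (1984). It concerns a symmetric kernel $H$, possibly depending on $n$, with $\mathbb E[H(\zeta_1,\zeta_2)\mid\zeta_1]=0$. Put $G(\alpha,\beta)=\mathbb E[H(\zeta,\alpha)H(\zeta,\beta)]$. The theorem states that $\sum_{i<j}H(\zeta_i,\zeta_j)$, divided by its standard deviation, is asymptotically standard normal provided
$$\frac{\mathbb EG(\zeta_1,\zeta_2)^2+n^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0.$$
For $H=\zeta_1^\top\zeta_2$ we have $\mathbb EH^2=\operatorname{Tr}\Sigma^2\sim dv^2$ and $\mathbb EG^2=\operatorname{Tr}\Sigma^4=O(d)$. Also $\mathbb EH^4=O(M^8d^2)$, because $|\bar y|\le M$ and $\mathbb E(z_1^\top z_2)^4\le Cd^2$. The condition holds since $M^8/n\to0$. Thus $U\Rightarrow\rho+vJ^{-1/2}Z$, and dividing by $G_y$ finishes the proof. ∎

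### A.2 The game has a value

Let $\mathcal H$ be the convex set of continuous functions $h:[0,\infty)\times\mathbb R\to[0,1]$ for which there is a $B<\infty$ such that $h(v,\cdot)\equiv1$ whenever $v\ge B$.

**Lemma A.2.** *We have*
$$\inf_{h\in\mathcal H}\max_{\mu\in\mathcal M}\ell(h,\mu)=\max_{\mu\in\mathcal M}W_J(\mu).$$
*Restricting to laws with mean exactly $\tau^2$ does not change the supremum of $W_J(\mu)$.*

*Proof.* The set $\mathcal M$ is convex, and it is weakly compact by Markov's inequality and Fatou's lemma. For $h\in\mathcal H$, the expected payment given $\rho$ is continuous in $\rho$ and equals $\bar\xi$ for $\rho\ge B$. So $\ell(h,\cdot)$ is affine and weakly continuous, while $\ell(\cdot,\mu)$ is convex. Fan's (1953) theorem permits exchanging the infimum and maximum for such a function when the maximizing variable ranges over a compact convex set.

Fix $\mu$, and weight the law of $(v,S)$ by $v$. This is a finite Borel measure, so $\mathcal H$ is $L^2$-dense among measurable $[0,1]$-valued functions. By (2), $\inf_{h\in\mathcal H}\ell(h,\mu)=W_J(\mu)$. In particular, $W_J(\cdot)$ is concave and upper semicontinuous, and it attains its maximum.

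If $\mu$ has mean $m<\tau^2$, mix it with a point mass at $T$, given weight $e_T=(\tau^2-m)/(T-m)$. The mixture has mean $\tau^2$. By concavity and nonnegativity, its value is at least $(1-e_T)W_J(\mu)$. Let $T\to\infty$. ∎

### A.3 Proof of Theorem 4.1: upper bound

Fix $h\in\mathcal H$ and put $\hat h=h(G_y,\hat S)$ and $\rho=\|w\|^2/d$. The predictor $f_h=\hat w_h^\top x_{n+1}$ has risk $\bar\xi+\mathbb E\|w-\hat w_h\|^2/d$. By Lemma A.1(1) and $0\le\hat h\le1$,
$$
\begin{aligned}
\frac dn\big(L(f_h,P)-\bar v\big)&=\mathbb E\Big[-2\hat h\,\frac{y^\top Xw}{n}+\hat h^2\,\frac{y^\top Ky}{n}\Big]\\
&=-\tau^2+\mathbb E\big[\rho(1-\hat h)^2+\xi\hat h^2\big]+O(\bar v\eta).
\end{aligned}
$$

Condition on $(w,\xi)$. Let $D$ be the difference between the last expectation and the expected payment of $h$ in the game at $(\rho,\xi)$. We claim that
$$\sup\frac{|D|}{1+v}\to0,$$
where the supremum is over $w$, $\xi$ and the law of $\epsilon$. It suffices to consider sequences along which $v$ converges in $[0,\infty]$ and $s$ converges.

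- If $v\to0$, then $|D|\le v\to0$.
- If $v\to\infty$, then $G_y\ge B$ with probability tending to one, by Lemma A.1(1). Both payments are therefore $\xi+o(v)$.
- Otherwise, Lemma A.1(2) and the continuity and boundedness of $h$ give $D\to0$.

Under every $P\in\mathcal P$, the variable $\rho$ has mean $\tau^2$ and is independent of $\xi$. Averaging over $(w,\xi)$ gives
$$\sup_{P\in\mathcal P}\frac dn\big(L(f_h,P)-\bar v\big)\le-\tau^2+\max_{\mu\in\mathcal M}\ell(h,\mu)+o(1).$$
By Lemma A.2, the maximum can be made arbitrarily close to $W_J$. ∎

### A.4 Proof of Theorem 4.1: lower bound

By Lemma A.2, it is enough to prove (5). Work under $P_\mu$, where $\rho$ now denotes the prior variance. Put $A=K-I$. Conditionally on $(X,\rho,\xi)$, the labels have law $\mathcal N(0,v(I+sA))$.

*Step 1: reduction to estimating $s$.* Reveal $v$ to the predictor. The best prediction is then $m^\top x_{n+1}$ with $m=\mathbb E[w\mid X,y,v]$, so
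$$\inf_fL(f,P_\mu)\ge\bar v-\mathbb E\|m\|^2/d.$$
If $s$ is also revealed, the posterior mean is $m_s=sX^\top(I+sA)^{-1}y$. Since $sK\preceq I+sA$ and these matrices commute,
$$\mathbb E\big[\|m_s-sX^\top y\|^2\mid X,\rho,\xi\big]=vs^4\operatorname{Tr}\big(KA^2(I+sA)^{-1}\big)\le v\operatorname{Tr}A^2.$$
Also $\mathbb E\operatorname{Tr}A^2=n(n+\kappa-2)/d=o(n)$. With $\tilde s=\mathbb E[s\mid X,y,v]$, Jensen's inequality gives $\mathbb E\|m-\tilde sX^\top y\|^2=o(n)$.

Lemma A.1(1) and the bound $\mathbb E\big|\|w\|^2/d-\rho\big|\le\tau^2\sqrt{2/d}$ show that $y^\top Ky/n-v\to0$ in $L^1$. Therefore
$$\mathbb E\|m\|^2/n=\mathbb E[v\tilde s^2]+o(1).$$
By (3), $\tau^2-W_J(\mu)=\mathbb E\big[v\,\mathbb E[s\mid v,S]^2\big]$. It remains to prove
$$\limsup\mathbb E[v\tilde s^2]\le\mathbb E\big[v\,\mathbb E[s\mid v,S]^2\big].\tag{8}$$
For $J=\infty$ this is Jensen's inequality. Assume $J<\infty$.

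*Step 2: the spectrum of $A$.* We show that $\operatorname{Tr}A^2\to2J$ and $\|A\|_{\rm op}\to0$ in probability. The diagonal of $A$ has expected squared Frobenius norm $n(\kappa-1)/d\to0$, so it suffices to treat the off-diagonal part $A_0$. We have
$$\mathbb EK_{12}^2=\frac1d,\qquad \mathbb EK_{12}^4\le\frac C{d^2},\qquad \operatorname{Cov}(K_{12}^2,K_{13}^2)=\frac{\kappa-1}{d^3}.$$
So $\operatorname{Tr}A_0^2$ has mean $n(n-1)/d\to2J$ and variance at most $C(n^2/d^2+n^3/d^3)\to0$.

In $\mathbb E\operatorname{Tr}A_0^4$, each cycle on four distinct indices contributes $d^{-3}$. There are at most $2n^3$ other cycles, each contributing at most $C/d^2$ by Hölder's inequality. Thus
$$\mathbb E\operatorname{Tr}A_0^4\le n^4/d^3+Cn^3/d^2\to0.$$

*Step 3: the likelihood ratios.* We follow Le Cam's method of limit experiments (van der Vaart, 1998). Let $P_0$ be the law under which $y/\sqrt v$ is standard Gaussian and independent of $X$. Let $e_i$ be the eigenvalues of $A$, and $u_i$ the coordinates of $y/\sqrt v$ in its eigenbasis. For $s\in[0,1)$, the likelihood ratio $\lambda_s$ against $P_0$ satisfies
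$$\log\lambda_s=\frac12\sum_i\Big(\frac{se_iu_i^2}{1+se_i}-\log(1+se_i)\Big).$$
Put $T_n=\frac12\sum_ie_i(u_i^2-1)$. On the event $\|A\|_{\rm op}\le1/2$, Taylor expansion gives, uniformly in $s$,
$$\log\lambda_s=sT_n-\frac{s^2}4\operatorname{Tr}A^2-\frac{s^2}2\sum_ie_i^2(u_i^2-1)+O\Big(\sum_i|e_i|^3(1+u_i^2)\Big).$$
By Step 2, the last two terms vanish in $P_0$-probability. Lyapunov's theorem, applied conditionally on $X$, gives $T_n\Rightarrow T\sim\mathcal N(0,J)$, with $T=0$ if $J=0$. Hence $\lambda_s$ converges in law, uniformly in $s$, to $\exp(sT-Js^2/2)$. These are the likelihood ratios of the observation $S$.

*Step 4: the posterior means.* Let $Q_v$ be the conditional law of $s$ given $v$. Then
$$\mathbb E[\tilde s^2\mid v]=\mathbb E_0\frac{\big(\int s\lambda_s\,Q_v(ds)\big)^2}{\int\lambda_s\,Q_v(ds)}.$$
The fraction converges in law to its counterpart for $S$, and it is bounded by $\int\lambda_s\,Q_v(ds)$. This bound is nonnegative, has mean one, and converges in law to a variable with mean one. It is therefore uniformly integrable, so the expectations converge. Dominated convergence over $v$ proves (8). ∎

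## B Proofs and Supplementary Results for Section 5

Put $p=\nu/(1+\nu)$ and $\hat s=\mathbb E[s\mid v,S]$. If $\mu\in\mathcal M$ has mean $m$, the constant response $h=p$ pays $W_{\rm pop}-(1-p)^2(\tau^2-m)$ on average. Comparing it with the best response through (2) gives
$$W_{\rm pop}-W_J(\mu)=(1-p)^2(\tau^2-m)+\mathbb E[v(\hat s-p)^2].\tag{9}$$
In particular $F_J\ge0$. Since the maximum over $\mu$ is attained,
$$F_J=0\iff\text{some }\mu\text{ with mean }\tau^2\text{ has }\hat s=p\text{ almost surely}.\tag{10}$$

### B.1 Proof of Theorem 5.1

*Item 1.* Lowering $J$ adds independent noise to $S$, so $W_J(\mu)$ is nonincreasing in $J$. At $J=\infty$ the second term of (3) vanishes. Since $\rho\xi/(\rho+\xi)$ is increasing and concave in $\rho$, the point mass at $\tau^2$ is optimal, and $W_\infty=W_{\rm or}$.

For the lower bound on $F_J$, note that
$$W_J(\mu)-W_\infty(\mu)\le\mathbb E[v(S-s)^2]\le\bar v/J.$$
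For the upper bound,
$$W_0(\mu)-W_J(\mu)=\mathbb E\big[v(\hat s-\mathbb E[s\mid v])^2\big].$$
Fix $v$. Since $s\in[0,1]$, Pinsker's inequality bounds the conditional mean square by half the mutual information between $s$ and $S$. That information is at most $J\operatorname{Var}(s\mid v)/2\le J/8$. Hence $W_0(\mu)-W_J(\mu)\le\bar vJ/16$. Maximizing over $\mu$ gives both bounds.

*Item 2.* Suppose $J>0$ and $F_J=0$, and take $\mu$ from (10). Then $\mathbb E[s-p]=0$ and
$$0=\mathbb E[(s-p)S]=\mathbb E[(s-p)s]=\mathbb E(s-p)^2.$$
Thus $\rho=\nu\xi$ almost surely. This is impossible, since $\rho$ and $\xi$ are independent and $\xi$ is nondegenerate.

*Item 3.* Let $\rho=\tau^2\pm\delta$ with equal probabilities, and let $\delta\to0$. A second-order expansion gives
$$\mathbb E\frac{\rho\xi}v=W_{\rm or}-\delta^2\,\mathbb E\frac{\xi^2}{(\tau^2+\xi)^3}+o(\delta^2).$$
Translation is continuous in $L^1$, and $J<\infty$. So the laws of $(v,S)$ under the two signs have total variation distance tending to zero. It follows that $\operatorname{Var}(\rho\mid v,S)/\delta^2\to1$ boundedly in probability. Since $v\ge\tau^2-\delta$,
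$$\mathbb E[v\operatorname{Var}(s\mid v,S)]=\mathbb E\frac{\operatorname{Var}(\rho\mid v,S)}v=\delta^2\,\mathbb E\frac1{\tau^2+\xi}+o(\delta^2).$$
Because $\xi^2<(\tau^2+\xi)^2$, the sum of the two displays exceeds $W_{\rm or}$ for small $\delta$. ∎

## C Proofs and Supplementary Results for Section 6

### C.1 Proof of Theorem 6.1

At $J=0$, the condition $\hat s=p$ reads $\mathbb E[\rho-pv\mid v]=0$. By uniqueness of Laplace transforms of finite signed measures, it is equivalent to
$$\mathbb E[(\rho-pv)e^{-tv}]=0\qquad\text{for all }t>0.$$
By independence, this says $(1-p)\mathcal L_\mu'\mathcal L_\pi=p\,\mathcal L_\mu\mathcal L_\pi'$. Since $p/(1-p)=\nu$ and both transforms equal one at zero, it is equivalent to $\mathcal L_\mu=\mathcal L_\pi^{\,\nu}$. This is the matching condition of Akyol et al. (2012). Such a $\mu$ has mean $\nu\bar\xi=\tau^2$, so (10) proves the equivalence.

For this $\mu$, (9) gives $W_0(\mu)=W_{\rm pop}$. The last claim follows from (5). ∎

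### C.2 Proof of Corollary 6.2

Item 1 follows from Theorem 6.1. Gamma laws are infinitely divisible, and so are log-normal laws (Thorin, 1977).

Suppose $\pi$ has bounded support and $\mathcal L_\mu=\mathcal L_\pi^{\,\nu}$ on $(0,\infty)$. The function $\mathcal L_\pi$ is entire and positive on $\mathbb R$, so $\mathcal L_\pi^{\,\nu}$ is analytic near every real point. The Laplace transform of a positive measure is singular at its abscissa of convergence if that abscissa is finite (Widder, 1941, Chapter II, §5). Hence $\mathcal L_\mu$ is entire, and
$$\mathcal L_\mu'/\mathcal L_\mu=\nu\,\mathcal L_\pi'/\mathcal L_\pi$$
as meromorphic functions. If $\mathcal L_\pi$ has a zero of multiplicity $k$, comparing residues there shows that $k\nu$ is an integer.

Such a zero exists. By Hadamard's theorem, a zero-free entire function of exponential type has the form $e^{\alpha+\beta t}$, which would make $\pi$ degenerate. This proves item 2.

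The transforms $(e^{-at}-e^{-bt})/((b-a)t)$ and $(1-q)e^{-at}+qe^{-bt}$ both have simple zeros. Since $\Lambda(\pi)$ contains the positive integers, item 3 follows. ∎

### C.3 Proof of Proposition 6.3

Let $\xi_+(v)$ be the largest support point not exceeding $v$, and let the learner play $h(v)=1-\xi_+(v)/v$. Since $\xi\le\xi_+(v)\le v$, we have $0\le h\le s$. Moreover, $h=s$ whenever $\rho<g$ or $\xi=b$.

Compare this with the oracle response $h_\xi=\tau^2/(\tau^2+\xi)$. By (2), the difference in payments is
$$D(\rho,\xi)=v(h-s)^2-v(h_\xi-s)^2.$$
For $\rho<g$, it is nonpositive.

Now let $\rho\ge g$. For every $\xi$,
$$D\le vs^2-v(h_\xi-s)^2\le2\rho h_\xi\le2\rho\tau^2/a.$$
For $\xi=b$, we have $s\ge g/(b+g)$, and the hypothesis gives $h_b\le\tau^2/b\le s/2$. Therefore
$$D(\rho,b)\le-\frac{vs^2}4\le-\frac{\rho g}{4(b+g)}.$$
Averaging over $\xi$,
$$\mathbb E_\xi D(\rho,\xi)\le\rho\Big(\frac{2\tau^2}a-\frac{qg}{4(b+g)}\Big)\le0.$$
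Thus, for every $\mu\in\mathcal M$,
$$W_0(\mu)\le\ell(h,\mu)\le\mathbb E\big[\tau^2(1-h_\xi)^2+\xi h_\xi^2\big]=W_{\rm or}.$$
So $F_0\ge1$, and Theorem 5.1(1) gives $F_J=1$ for every $J$. ∎
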